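# A Single-File Limit for a Multilevel Sweeping Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns a crowd organized in $N$ nested levels, each of which solves the minimum-effort sweeping control problem of Pereira and Khalil with respect to the level above. Each level controls its velocity directly, with controls in a ball, and the normal cone is truncated at $M$. We let $N\to\infty$, keeping the radius of the crowd fixed and $M$ bounded. Suppose that $NM^2\to\infty$, as happens for every fixed $M>0$, and that the leader has a feasible, positive, Lipschitz speed and never backtracks. We prove that, after a transient, the crowd walks in single file: every level follows the leader's own track, a fixed arc length behind, and pays for the leader's full speed. The track need only be rectifiable. If the levels' own controls are unrestricted and $NM^2\to0$, the velocities converge instead to the total variation flow. For such controls, and in dimension at least two, both conditions on $NM^2$ are necessary. The main proof combines a comparison with the uncontrolled sweeping process and an approximate calibration built from iterated integrals.

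## 1 Introduction

In this article, we apply the lower level problem of Pereira and Khalil [11] many times in succession, and ask whether the freedom left to the individual levels adds up. We have not found this question in the literature.

Moreau's sweeping process [10] describes a point pushed by the boundary of a moving convex set. Khalil and Pereira [9] placed it at the lower level of a bilevel control problem in order to model structured crowds. Optimality conditions for such problems are the subject of [3, 11]. In [11], a coordinator translates a ball, and an individual stays inside it with the least effort. Two features of that model matter here: the push of the wall is bounded by a constant $M$, and the individual pays for the fraction of it that is used.

A structured crowd may have more than two levels. Let a group occupy the ball $y(t)+rB\subset\mathbb R^n$, where $B$ is the closed unit ball, and put $\varepsilon=r/N$. Let its subgroups occupy the balls $y_k(t)+(r-k\varepsilon)B$ for $k=1,\dots,N$, with $y_0=y$. The last ball is a point, which represents an individual. The balls are nested exactly when $|y_k-y_{k-1}|\le\varepsilon$. Decisions are taken from the top down:

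- The leader announces a path $y$ on $[0,T]$.
- Level $k$ learns the whole path $y_{k-1}$, and stays within distance $\varepsilon$ of it with the least effort.

Precisely, given $y\in H^1([0,T];\mathbb R^n)$, consider

$$
\begin{aligned}
(P_\varepsilon(y))\qquad&\text{Minimize }\int_0^T\big(|u|^2+u_0^2\big)\,dt\\
\text{subject to }\quad&\dot x=u+Mu_0e\ \text{ a.e.},\qquad e:=(y-x)/\varepsilon\in B\ \text{ on }[0,T],\\
&|u|\le a,\qquad 0\le u_0\le1,\qquad u_0=0\ \text{ wherever }|e|<1 .
\end{aligned}
$$

The initial point is free in $y(0)+\varepsilon B$. As $u_0$ varies, $Mu_0e$ runs through the truncated cone $-\big(N_{y+\varepsilon B}(x)\cap MB\big)$. Thus, this is the lower level problem of [11] with $f(x,u)=u$ and $U=aB$. We also allow $a=0$ and $a=\infty$.

A *hierarchy* is a sequence $y_0=y,y_1,\dots,y_N$ in which each $y_k$ is an optimal trajectory of $(P_\varepsilon(y_{k-1}))$. These problems are nonconvex, and any choice of minimizers is allowed. The case $N=1$ is the follower of [11].

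The individual may be at any distance up to $r$ from the leader, and every level optimizes with full knowledge of the future. One might therefore expect the individual to cut corners and to ignore small detours. Theorem 1 shows the opposite for every fixed $M>0$, provided that the leader has positive Lipschitz speed and does not backtrack. After a transient, the individual repeats every corner and loop of the track in the limit $N\to\infty$. Theorems 2 and 3 locate the threshold for this behavior at $M\sim N^{-1/2}$, when $a=\infty$ and $n\ge2$.

The closest earlier results concern either passive followers or walls that do not push.

- On the line, the passive follower is the play operator. Plays with compatible initial states compose by adding their radii, by Brokate's identity (see [2]).
- Abanov and Khesin [1, Section 7.3] describe a car with infinitely many rigid trailers as a smooth string whose points follow the head with a delay. Theorem 1 has the same limit motion. There, the links are taut and the velocities are aligned with them by assumption. Here, a level may leave the wall or slide along it, so both properties must be deduced from optimality.
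- For $M=0$ and $a=\infty$, $(P_\varepsilon(y))$ is a taut string problem. Its relation to total variation regularization is well known [7], and iterating it is the implicit scheme of [4]. What Theorem 2 adds is an estimate for the nonconvex problems with $M>0$ that reaches the threshold.

The optimality conditions of [3, 11] are not used.

Section 2 contains the assumptions and the results. Section 3 proves the single-file limit, and Section 4 treats weak walls. Section 5 concludes, and the auxiliary results are proved in the Appendix.

**Notation.** The norm of $L^2(0,T)$ is $\|\cdot\|$, and $q_\pm=\max\{\pm q,0\}$. We write $|v\wedge e|^2=|v|^2|e|^2-\langle v,e\rangle^2$. For a hierarchy, $e_k=(y_{k-1}-y_k)/\varepsilon$, $s_k=|\dot y_k|$, and $c_k$ is the optimal running cost $|u|^2+u_0^2$ of level $k$. The distance covered by the leader is $L(t)=\int_0^ts_0$, and $y=\gamma\circ L$, where $\gamma$ is parametrized by arc length. Dependence on $N$ is usually omitted.

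## 2 Main Theorems

The data $r,T,a$ and $y$ are fixed, while $M=M_N$ may depend on $N$. We use the following assumptions.

- **H1** The sequence $(M_N)$ is positive and bounded, $y\in H^1$, and $|\dot y|\le a+M_N$ a.e. for every $N$.
- **H2** The speed $s_0=|\dot y|$ agrees a.e. with a strictly positive Lipschitz function on $[0,T]$.
- **H3** The leader never backtracks: no restriction of $y$ to a nondegenerate interval is tree-like.

Following [8], $y$ is *tree-like* on $[t_1,t_2]$ if there is a continuous $\ell\ge0$, vanishing at $t_1$ and $t_2$, such that
$$|y(t)-y(t')|\le\ell(t)+\ell(t')-2\min_{[t,t']}\ell\qquad(t_1\le t\le t'\le t_2).$$

**Remark 1.** A leader who covers a given track in minimum time, under a speed bound $b\le a+M$, moves at the constant speed $b$ and satisfies H2. The direction of $\dot y$ is only measurable.

Assumption H3 holds for every locally injective path, so corners, crossings and repeated laps are allowed. Indeed, every neighborhood of an interior maximum point of $\ell$ contains times $t<t'$ with $\ell(t)=\ell(t')=\min_{[t,t']}\ell$, and then $y(t)=y(t')$.

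**Proposition 1.** *Under H1, hierarchies exist for every $N$.*

For $p\ge0$, put $\alpha(p)=\min\{p,a\}$ and $\beta(p)=\min\{Mp,1\}$. For finite $s\in[0,a+M]$, let $p(s)$ be the least $p$ with $\alpha(p)+M\beta(p)=s$, and define
$$g(s)=\alpha(p(s))^2+\beta(p(s))^2. \tag{1}$$
This is the least effort per unit time at which the speed $s$ can be kept. It is attained when the wall pushes from directly behind. If neither control is saturated, then $g(s)=s^2/(1+M^2)$.

**Theorem 1.** *Let H1–H3 hold, and let $NM_N^2\to\infty$. For each $N$, take any hierarchy, and let $\Delta_N$ be the set of $(k,t)\in\{1,\dots,N\}\times[0,T]$ with $L(t)\ge4k\varepsilon$. Then the following hold as $N\to\infty$.*

1. *Single file.*
$$\sup_{(k,t)\in\Delta_N}\big|y_k(t)-\gamma\big(L(t)-k\varepsilon\big)\big|\to0 .$$
2. *No saving of effort.*
$$\sup_{(k,t)\in\Delta_N}\Big|\int_t^T\big(c_k-g(s_0)\big)\,dt'\Big|\to0 .$$

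**Remark 2.** Fix $M>0$, and let the leader run at constant speed $b\in(0,a+M]$ around a circle of radius at most $r$. For $N=1$, the individual rests at the center at no cost. As $N\to\infty$, the individual's effort is at least $(T-4r/b)\,g(b)-o(1)$, however small the circle is.

**Remark 3.** Assumption H3 cannot be dropped. Let $n=1$, $a\ge1$, $T\ge8r$ and $y(t)=\min\{t,T-t\}$. Compare $y_k$ with $\min\{y_k,\max y_{k-1}-\varepsilon\}$, using zero controls where the path is cut off. This shows that either $y_k$ is constant or $\max y_k\le\max y_{k-1}-\varepsilon$. The response to a constant path is constant. Hence $y_N$ is constant or $\max y_N\le T/2-r$, and conclusion 1 fails.

We turn to weak walls. Let
$$\mathcal K=\{\dot e:\ e\in H^1,\ |e|\le1\},\qquad \mathcal J(w)=\sup_{\pi\in\mathcal K}\int_0^T\langle w,\pi\rangle\,dt .$$
The set $\mathcal K$ is closed and convex in $L^2$, and $\mathcal J(w)$ is the total variation of $w$ extended by zero outside $[0,T]$. The *total variation flow* of $\dot y$ is the solution $w(\sigma)\in L^2$ of
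$$\frac{dw}{d\sigma}\in-\partial\mathcal J(w),\qquad w(0)=\dot y .$$

**Theorem 2.** *Let $a=\infty$ and $y\in H^1$, and put $w_k=(I+\varepsilon\partial\mathcal J)^{-k}\dot y$. Every hierarchy satisfies*
$$\|\dot y_k-w_k\|^2\le kM^2\|\dot y\|^2,\qquad 0\le k\le N. \tag{2}$$
*In particular, if $NM_N^2\to0$, then $\max_k\|\dot y_k-w(k\varepsilon)\|\to0$.*

In the critical regime, we compare the hierarchy with smooth solutions of an equation that interpolates between the two limits.

**Theorem 3.** *Let $a=\infty$ and $NM_N^2/r\to\mu\in[0,\infty)$. Let $\bar Y\in C^3([0,\infty)\times[0,r];\mathbb R^n)$ have bounded derivatives of orders one to three, and put*
$$\bar e=-\partial_\sigma\bar Y,\qquad \mathcal H(e)=\mu\langle\partial_t\bar Y,e\rangle_+^2-2\langle\partial_t^2\bar Y,e\rangle .$$
*Assume that, for some $\kappa>0$ and at every $(t,\sigma)$,*
$$|\bar e|=1,\qquad \mathcal H(\bar e)\ge\mathcal H(e)+\kappa|e-\bar e|^2\quad\forall e\in B. \tag{3}$$
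*Then there is a constant $C$, independent of $T$, such that any hierarchies with leader $\bar Y(\cdot,0)|_{[0,T]}$ satisfy*
$$\limsup_{N\to\infty}\ \max_k\|\dot y_k-\partial_t\bar Y(\cdot,k\varepsilon)\|^2\le C .$$

Thus, the mean square error per unit time is $O(1/T)$. Large circles satisfy the hypotheses.

**Proposition 2.** *Let $n\ge2$ and $\rho_0>r$. If $\mu>0$, assume also that $\rho_0^2>2r/\mu+\mu^{-2}$. There is a $\bar Y$ as in Theorem 3 such that $\bar Y(\cdot,\sigma)$ turns with angular velocity $1/\rho_0$ on a circle of radius*
$$\rho(\sigma)=\rho_0-\sigma\quad\text{if }\mu=0,\qquad\qquad\rho(\sigma)=\sqrt{\rho_0^2-2\sigma/\mu}\quad\text{if }\mu>0. \tag{4}$$
*In the second case, $\rho_0-r<\rho(r)<\rho_0$.*

**Corollary 1.** *Let $n\ge2$ and $a=\infty$, and let $(M_N)$ be positive and bounded. Consider all horizons $T$, all leaders satisfying H2 and H3, and all hierarchies. Conclusion 1 of Theorem 1 holds for all of them if and only if $NM_N^2\to\infty$. The convergence in Theorem 2 holds for all of them if and only if $NM_N^2\to0$.*

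## 3 Proof of the Single-File Theorem

The proof has five steps.

- **Step 1.** At any time, a level may choose to be swept passively from then on. This bounds the effort that remains, at every depth.
- **Step 2.** Motion that is not aligned with the push of the wall costs extra. Hence the surface spanned by the paths $y_k$ has small area.
- **Step 3.** On a surface of small area, the leader's direction extends to an almost closed differential form of norm at most one. We use this form to measure the slack in the hierarchy.
- **Step 4.** A Gronwall argument in the depth variable shows that no slack survives the transient. The argument follows the relative entropy method of Dafermos and DiPerna [5, 6].
- **Step 5.** Every limit solves a transport equation, which gives the delay.

Throughout this section, the assumptions of Theorem 1 are in force. Constants $C$ do not depend on $N$, or on the parameter $\eta$ introduced in Step 3.

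### 3.1 Comparison with the Passive Sweeping Process

Let $m_k=s_k-\langle\dot y_k,e_k\rangle\ge0$ be the misalignment of level $k$, and put $\lambda=M/(1+M^2)$.

**Proposition 3.** *Let H1 hold. The function $g$ is convex, increasing and $C^1$, and*
$$g(s)\ge\frac{s^2}{1+M^2},\qquad g(s)-g(\bar s)\ge g'(\bar s)\,\frac{s^2-\bar s^2}{2\bar s}\quad(\bar s>0). \tag{5}$$
*Every hierarchy satisfies*
$$\int_t^Tc_k\le\int_t^Tg(s_{k-1})\qquad\forall t\in[0,T], \tag{6}$$
$$c_k\ge g(s_k)+\theta\lambda m_k-\theta^2\quad\text{a.e.},\qquad\forall\theta\in[0,1]. \tag{7}$$
*If H2 also holds, then $P:=g'(s_0)$ is Lipschitz, with $C^{-1}\le P\le C$ and $|\dot P|\le C$. Moreover, $g(s_0)\le C$.*

Taking $\theta=0$, we obtain
$$\int_t^Tg(s_k)\le\int_t^Tc_k\le\int_t^Tg(s_{k-1}). \tag{8}$$

Interpolate the hierarchy on $\Omega=[0,T]\times[0,r]$ by setting
$$Y(t,\sigma)=(1-\vartheta)y_{k-1}(t)+\vartheta y_k(t)\quad\text{for }\sigma=(k-1+\vartheta)\varepsilon,\quad 0\le\vartheta\le1 .$$
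Put $v=\partial_tY$ and $e=-\partial_\sigma Y$. Then $e=e_k$ on the $k$-th strip, and $\partial_te=-\partial_\sigma v$.

We claim that every nondecreasing $\phi:[0,T]\to[0,r]$ satisfies
$$\int_0^T\Big(g\big(|v(t,\phi(t))|\big)-g(s_0(t))\Big)dt\le0. \tag{9}$$
Since $g$ is convex and increasing, the integrand is at most
$$\sum_{k=1}^N\chi_k\,\big(g(s_k)-g(s_{k-1})\big),\qquad \chi_k=\min\{1,(\phi/\varepsilon-k+1)_+\}.$$
Each $\chi_k$ is nondecreasing with values in $[0,1]$. It is therefore, a.e., an average of indicator functions of intervals $[t,T]$, and (8) gives (9).

A constant $\phi$, together with (5), yields
$$\sup_\sigma\|v(\cdot,\sigma)\|\le C. \tag{10}$$

### 3.2 Alignment and Vanishing Area

Take $\theta=N^{-1/2}$ in (7), use (6) with $t=0$, and sum over $k$. The terms involving $g$ telescope, so that
$$\frac1N\sum_{k=1}^N\int_0^Tm_k\le\frac{T+\int_0^Tg(s_0)}{\lambda\sqrt N}\longrightarrow0. \tag{11}$$
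This is the only use of the assumption $NM_N^2\to\infty$.

Next, let $m_k'=s_{k-1}-\langle\dot y_{k-1},e_k\rangle\ge0$. Since $\varepsilon\dot e_k=\dot y_{k-1}-\dot y_k$, we have
$$m_k'-m_k=s_{k-1}-s_k-\frac\varepsilon2\frac d{dt}|e_k|^2 .$$
Consequently,
$$\sum_k\int_0^T m_k'\le\sum_k\int_0^T m_k+L(T)+\frac r2 .$$

On the $k$-th strip, the function $m:=|v|-\langle v,e\rangle$ satisfies $0\le m\le m_k+m_k'$. Moreover,
$$|v\wedge e|^2\le|v|^2-\langle v,e\rangle^2\le2|v|m .$$
From (10), (11) and the Cauchy–Schwarz inequality, we conclude that
$$\iint_\Omega m\to0,\qquad\iint_\Omega\sqrt{|v|m}\to0,\qquad\iint_\Omega|v\wedge e|\to0. \tag{12}$$

### 3.3 Approximate Calibration of the Leader's Path

For a field $F:\Omega\to B$, define the *slack*
$$S(t,\sigma)=\int_0^\sigma\delta(t,\sigma')\,d\sigma',\qquad\delta=1-\langle F,e\rangle\ge0 .$$
For a straight leader, one takes $F$ to be the direction of motion. Then $S$ measures how far depth $\sigma$ is ahead of its rearmost possible position. The next result provides a substitute for a general track. It is the only place where H3 is needed.

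**Proposition 4.** *For each $\eta>0$, there are a constant $C_\eta$ and, for every $N$, a continuous field $F:\Omega\to B$ with the following properties.*

*(i) One has $\displaystyle\int_0^T\big(s_0-\langle F(t,0),\dot y\rangle\big)\,dt\le\eta$.*

*(ii) On each strip, $S$ is a smooth function of $\sigma$ and of finitely many absolutely continuous functions of $t$. For a.e. $t$ and every $\sigma$,*
$$\big|\partial_tS-\langle F,v\rangle+\langle F(t,0),\dot y\rangle\big|\le C_\eta\int_0^r|v\wedge e|(t,\sigma')\,d\sigma' .$$

### 3.4 Disappearance of the Slack

Fix $\eta>0$ and the corresponding fields $F$. Define
$$Q=\frac{|v|^2+s_0^2-2s_0\langle F,v\rangle}{2s_0}\ \ge\ \frac{(|v|-s_0)^2}{2s_0}. \tag{13}$$
Then $\langle F,v\rangle-s_0+Q=(|v|^2-s_0^2)/(2s_0)$. Proposition 4 and (5) therefore give
$$\partial_tS+Q\le\frac{g(|v|)-g(s_0)}{P}+\omega(t), \tag{14}$$
where $\omega\ge0$ and, by (12), $\int_0^T\omega\le\eta+o(1)$ as $N\to\infty$.

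The function $Q$ also controls $\partial_\sigma S=\delta$. Indeed,
$$\Big|v-\frac{s_0}4e\Big|^2\le\Big(|v|-\frac{s_0}4\Big)^2+\frac{s_0m}2,\qquad\Big||v|-\frac{s_0}4\Big|\le\frac{s_0}4+\frac{|v|^2}{2s_0}.$$
Since $\langle F,v-\frac{s_0}4e\rangle\le|v-\frac{s_0}4e|$, these inequalities imply
$$\frac{s_0}4\,\delta\le Q+\sqrt{s_0m/2}. \tag{15}$$

We shall integrate along curves that descend through the hierarchy at speed $s_0/4$. First, we choose one on which the misalignment is small. Extend $m$ by zero outside $\Omega$, and put
$$\nu_N=\Big(\iint_\Omega\sqrt m\Big)^{1/2}+\frac1N\longrightarrow0 .$$
By Fubini's theorem, there is a $\tau=\tau_N\in(0,\nu_N)$, independent of $\eta$, such that
$$\int_0^T\sqrt{m\big(t,(L(t)-\tau)/4\big)}\,dt\le4\nu_N. \tag{16}$$

For $\sigma\in[0,r]$, let
$$I_\sigma=\{t\in[0,T]:L(t)\ge4\sigma+\tau\},\qquad\Psi(\sigma)=\int_{I_\sigma}Q(t,\sigma)\,dt .$$
Fix $\sigma$, and set
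$$\phi(t)=\min\{\sigma,(L(t)-\tau)_+/4\},\qquad Z(t)=S(t,\phi(t)).$$
The function $Z$ is absolutely continuous and nonnegative, and $Z(0)=0$.

On the interval $J$ where $0<\phi<\sigma$, we have $\dot Z=\partial_tS+s_0\delta/4$. Almost everywhere else, $\dot Z=\partial_tS$. Thus, (14) and (15) give, at the point $(t,\phi(t))$,
$$P\dot Z+PQ\,\mathbf 1_{I_\sigma}\le g(|v|)-g(s_0)+P\omega+P\sqrt{s_0m/2}\ \mathbf 1_J .$$
Integrate over $[0,T]$, using (9), (16) and
$$\int_0^TP\dot Z=P(T)Z(T)-\int_0^T\dot PZ\ge-C\int_0^TZ .$$
The result is $\Psi(\sigma)\le C\int_0^TZ+C\eta+o(1)$. On the other hand, Fubini's theorem and (15) give
$$\int_0^TZ=\int_0^\sigma\!\!\int_{I_{\sigma'}}\delta(t,\sigma')\,dt\,d\sigma'\le C\int_0^\sigma\Psi+o(1).$$
Both error terms are uniform in $\sigma$, and $\Psi$ is bounded by (10). Gronwall's lemma yields
$$\sup_\sigma\Psi(\sigma)\le C\eta+o(1).$$
Now apply (13), let $N\to\infty$, and then let $\eta\to0$. We obtain
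$$\sup_{\sigma\in[0,r]}\int_{I_\sigma}\big(|v(t,\sigma)|-s_0(t)\big)^2dt\longrightarrow0. \tag{17}$$

### 3.5 Passage to the Limit

Since $\big|v-|v|e\big|^2\le2|v|m$, we have
$$|\partial_tY+s_0\partial_\sigma Y|=|v-s_0e|\le\sqrt{2|v|m}+\big||v|-s_0\big| .$$
By (12) and (17), the right-hand side tends to zero in $L^1_{\rm loc}$ of the interior of
$$D=\{(t,\sigma)\in\Omega:L(t)\ge4\sigma\}.$$

The maps $Y$ are uniformly bounded and $1$-Lipschitz in $\sigma$. By (10), they are also uniformly $\frac12$-Hölder in $t$. Hence every subsequence has a further subsequence converging uniformly, and weakly in $H^1(\Omega)$, to some $Y^\infty$. This limit satisfies
$$\partial_tY^\infty+s_0\partial_\sigma Y^\infty=0\ \text{ a.e. in }D,\qquad Y^\infty(\cdot,0)=y .$$

In the coordinates $(l,\sigma)$, with $l=L(t)$, the set $D$ is convex and the equation reads $(\partial_l+\partial_\sigma)Y^\infty=0$. By continuity, $Y^\infty$ is constant on the segment from any $(l,\sigma)\in D$ to $(l-\sigma,0)$. Therefore,
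$$Y^\infty(t,\sigma)=\gamma(L(t)-\sigma)\quad\text{on }D .$$
This limit does not depend on the subsequence, and conclusion 1 follows.

For conclusion 2, iterating (8) gives $\int_t^Tc_k\le\int_t^Tg(s_0)$. In the other direction,
$$c_k\ge g(s_k)\ge g(s_0)-P|s_k-s_0| ,$$
and (17) controls the last term on $I_{k\varepsilon}$. For $(k,t)\in\Delta_N$, the set $[t,T]\setminus I_{k\varepsilon}$ has measure at most $C\tau_N$. On that set, we use $c_k\ge0$ and $g(s_0)\le C$. This completes the proof of Theorem 1. ∎

## 4 Proofs for Weak Walls

In this section, $a=\infty$. Every $H^1$ path within distance $\varepsilon$ of $y_{k-1}$ is then feasible for level $k$.

### 4.1 Proof of Theorem 2

Since $\varepsilon\mathcal J$ is the support function of $\varepsilon\mathcal K$, we have $w_k=w_{k-1}-\pi_k$, where $\pi_k$ is the $L^2$ projection of $w_{k-1}$ onto $\varepsilon\mathcal K$.

The function $z=\dot y_{k-1}-\pi_k$ is the velocity of a competitor for level $k$ with $u_0=0$. Hence $\int c_k\le\|z\|^2$. Also, $\int c_k\le\int g(s_0)\le\|\dot y\|^2$, by (8) and the inequality $g(s)\le s^2$, which holds for $a=\infty$. Using (5), we find
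$$\|\dot y_k\|^2\le(1+M^2)\int_0^Tc_k\le\|z\|^2+M^2\|\dot y\|^2 .$$
As $\varepsilon\dot e_k\in\varepsilon\mathcal K$, the projection inequality gives
$$\int_0^T\langle w_k,z-\dot y_k\rangle=\int_0^T\langle w_{k-1}-\pi_k,\varepsilon\dot e_k-\pi_k\rangle\le0 .$$
Expanding the squares and combining these two inequalities,
$$\|\dot y_k-w_k\|^2\le\|z-w_k\|^2+M^2\|\dot y\|^2=\|\dot y_{k-1}-w_{k-1}\|^2+M^2\|\dot y\|^2 .$$
This proves (2).

By the exponential formula [4], the implicit Euler iterates of a maximal monotone operator converge to its semigroup, uniformly on bounded intervals, for every initial point in the closure of its domain. The domain of $\partial\mathcal J$ is dense in $L^2$. Hence $\max_k\|w_k-w(k\varepsilon)\|\to0$, and the last assertion follows. ∎

### 4.2 Proof of Theorem 3

Here, constants $C$ are independent of $N$, $k$ and $T$. Terms $o(\varepsilon)$ are uniform in $k$ for fixed $T$.

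For any process feasible for level $k$, we have $\langle\dot e,e\rangle=0$ a.e. on $\{|e|=1\}$. Thus $\langle\dot x,e\rangle=\langle\dot y_{k-1},e\rangle$ a.e. where $u_0\ne0$, and
$$
\begin{aligned}
|u|^2+u_0^2&=|\dot x|^2-2Mu_0\langle\dot y_{k-1},e\rangle+(1+M^2)u_0^2\\
&\ge|\dot x|^2-M^2\langle\dot y_{k-1},e\rangle_+^2 .
\end{aligned}\tag{18}
$$

Evaluate $\bar v=\partial_t\bar Y$, $\bar e$ and $\mathcal H$ at $\sigma=k\varepsilon$. Put
$$d_k=\dot y_k-\bar v,\qquad\zeta=\dot y_{k-1}-\bar v,\qquad\xi=\langle\bar v,\bar e\rangle_+ .$$
We use the competitor $x=y_{k-1}-\varepsilon\bar e$ with $u_0=M\xi$. It is feasible for large $N$, because $|\bar e|=1$ and $M\to0$. Its velocity is $z=\dot y_{k-1}-\varepsilon\dot{\bar e}$.

Apply the inequality in (18) to the optimal process, and the equality to the competitor. This gives
$$
\begin{aligned}
\|\dot y_k\|^2-\|z\|^2&\le M^2\int_0^T\Big(\langle\bar v+\zeta,e_k\rangle_+^2-2\xi\langle\bar v+\zeta,\bar e\rangle+(1+M^2)\xi^2\Big)\\
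&\le M^2\int_0^T\Big(\langle\bar v,e_k\rangle_+^2-\xi^2+C|\zeta||e_k-\bar e|+|\zeta|^2+CM^2\Big).
\end{aligned}
$$
The second line uses $(q+q')_+^2\le q_+^2+2q_+q'+q'^2$ and the Lipschitz continuity of $e\mapsto\langle\bar v,e\rangle_+e$ on $B$.

Next, an integration by parts yields
$$
\begin{aligned}
\|d_k\|^2-\|z-\bar v\|^2&=\|\dot y_k\|^2-\|z\|^2+2\varepsilon\int_0^T\langle\bar v,\dot e_k-\dot{\bar e}\rangle\\
&\le\|\dot y_k\|^2-\|z\|^2-2\varepsilon\int_0^T\langle\dot{\bar v},e_k-\bar e\rangle+C\varepsilon .
\end{aligned}
$$
Since $M^2=\mu\varepsilon+o(\varepsilon)$, the two estimates combine into
$$\|d_k\|^2-\|z-\bar v\|^2\le\varepsilon\int_0^T\Big(\mathcal H(e_k)-\mathcal H(\bar e)+C|\zeta||e_k-\bar e|+C|\zeta|^2\Big)+C\varepsilon+o(\varepsilon).$$
By (3) and Young's inequality, the integrand is at most $C|\zeta|^2$. Taylor's formula gives, pointwise,
$$\zeta=d_{k-1}+O(\varepsilon),\qquad z-\bar v=d_{k-1}+O(\varepsilon^2).$$
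Therefore,
$$\|d_k\|^2\le(1+C\varepsilon)\|d_{k-1}\|^2+C\varepsilon+o(\varepsilon).$$
Since $d_0=0$ and $k\varepsilon\le r$, the discrete Gronwall lemma completes the proof. ∎

### 4.3 Proof of Corollary 1

Sufficiency follows from Theorems 1 and 2. For necessity, let the leader run at unit speed on a circle of large radius $\rho_0$, and note that all three theorems also apply along subsequences.

If $NM_N^2/r\to\mu<\infty$ along a subsequence, Theorem 3 and Proposition 2 show that every limit point of $T^{-1/2}\|\dot y_N\|$ along it equals
$$\rho(r)/\rho_0+O(T^{-1/2}). \tag{19}$$
On the other hand, by lower semicontinuity of the energy, conclusion 1 of Theorem 1 implies
$$\liminf_N\|\dot y_N\|^2\ge T-4r. \tag{20}$$
As $\rho(r)<\rho_0$, these statements are incompatible for large $T$. This proves the first equivalence.

Now apply Theorem 2 and (19) to the auxiliary sequence $M_N=1/N$. We obtain
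$$T^{-1/2}\|w(r)\|=(\rho_0-r)/\rho_0+O(T^{-1/2}).$$
If the given sequence $NM_N^2$ does not tend to zero, then $NM_N^2/r\to\mu\in(0,\infty]$ along a subsequence. Use (19) if $\mu<\infty$, and Theorem 1 with (20) if $\mu=\infty$. In both cases, for large $T$, we have $\liminf\|\dot y_N\|>\|w(r)\|$ along that subsequence. Hence the convergence in Theorem 2 fails. ∎

## 5 Conclusions

When the lower level problem of [11] is iterated, the price of the wall's push determines the behavior of the whole crowd. Any fixed $M>0$ leads to single file behind a leader satisfying H1–H3. With unrestricted own controls and $n\ge2$, the transition to total variation smoothing takes place exactly at $M\sim N^{-1/2}$.

Several questions remain open. Theorem 1 gives no rate and does not describe the transient $L(t)<4k\varepsilon$, and we do not claim that the factor $4$ is optimal. Leaders whose speed jumps or vanishes are not covered by it, and state-dependent drifts are not treated. In the critical regime, we have only treated smooth solutions satisfying (3), up to an error bounded independently of the horizon.

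## Appendix

**Proof of Propositions 1 and 3.**

*Properties of $g$.* The map $p\mapsto\alpha(p)+M\beta(p)$ is concave and piecewise linear, vanishes at zero, and has slope at most $1+M^2$. Hence $p(s)$ is continuous, and $p(s)/s$ is nondecreasing and at least $(1+M^2)^{-1}$. Since $\alpha\,d\alpha=p\,d\alpha$ and $\beta\,d\beta=Mp\,d\beta$, we have $g'=2p$. Integration gives (5). If $a=\infty$, then $p(s)\le s$, and so $g(s)\le s^2$.

The slopes of $p(\cdot)$ belong to $\{(1+M^2)^{-1},1,M^{-2}\}$, and the last value occurs only for $s>a$. If $\inf_NM_N=0$, then H1 forces $s_0\le a$. In every case, $p(\cdot)$ is therefore Lipschitz on $[0,\max s_0]$, uniformly in $N$. Under H2, this gives the stated bounds on $P$ and $g(s_0)$.

*Existence and (6).* Assume inductively that $s_{k-1}\le a+M$. By Moreau's theorem [10], the sweeping process
$$-\dot x\in N_{y_{k-1}+\varepsilon B}(x)$$
has an absolutely continuous solution from every admissible initial time and point, and $|\dot x|\le s_{k-1}$ a.e. This solution satisfies $\dot x=|\dot x|e$, with $|e|=1$ wherever $\dot x\ne0$. It is realized by the controls
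$$u=\alpha(p(|\dot x|))\,e,\qquad u_0=\beta(p(|\dot x|)),$$
whose running cost is $g(|\dot x|)\le g(s_{k-1})$. In particular, $(P_\varepsilon(y_{k-1}))$ is feasible with finite cost.

Along a subsequence of a minimizing sequence, the trajectories converge uniformly and the controls converge weakly in $L^2$. The dynamics, the control bounds and the relation $u_0(1-|e|)=0$ pass to the limit. The cost is weakly lower semicontinuous, so a minimizer exists. It satisfies $s_k\le a+M$, which closes the induction and proves Proposition 1.

Following $y_k$ up to time $t$, and the sweeping process afterwards, gives a competitor. Optimality then yields (6).

*Proof of (7).* The function
$$h(q)=\max_{0\le\theta\le1}(2q\theta-\theta^2)$$
is convex and nondecreasing, with $h(0)=0$. Fix a time at which $s=s_k>0$, the case $s=0$ being trivial. Write $p=p(s)$, $\alpha=\alpha(p)$ and $q=\langle\dot y_k,e_k\rangle_+/s\in[0,1]$.

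Taking the scalar product of the dynamics with $\dot y_k/s$ gives $s\le|u|+Mqu_0$. Hence
$$2ps-c_k\le(2p\alpha-\alpha^2)+h(qMp).$$
By (1),
$$2ps-g(s)=(2p\alpha-\alpha^2)+h(Mp).$$
A convex function vanishing at zero is superadditive on $[0,\infty)$. Subtracting, we obtain
$$c_k-g(s)\ge h(Mp)-h(qMp)\ge h\big((1-q)Mp\big).$$
Finally, $Mp\ge\lambda s$ and $m_k\le2s(1-q)$. The last expression is thus at least $h(\lambda m_k/2)\ge\theta\lambda m_k-\theta^2$. ∎

**Proof of Proposition 2.** Let $\mathbf n$ be the unit vector at angle $t/\rho_0-\psi(\sigma)$ in a fixed plane, with $\psi(0)=0$, and let $\mathbf t$ be its rotation by $\pi/2$. Set $\bar Y=\rho(\sigma)\mathbf n$, with $\rho$ given by (4). Then
$$\bar e=-\rho'\mathbf n+\rho\psi'\mathbf t .$$
For $e=\xi\mathbf n+\zeta\mathbf t+e^\perp\in B$, with $e^\perp$ orthogonal to the plane,
$$\mathcal H(e)=\rho_0^{-2}\big(\mu\rho^2\zeta_+^2+2\rho\xi\big).$$

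If $\mu=0$, take $\psi=0$. Then $\bar e=\mathbf n$, and (3) follows from $2(1-\xi)\ge|e-\mathbf n|^2$.

If $\mu>0$, then $q:=-\rho'=1/(\mu\rho)$ takes values in a compact subset of $(0,1)$. This gives the bounds on $\rho(r)$. Take $\psi'=\sqrt{1-q^2}/\rho$, so that $\bar e=q\mathbf n+\sqrt{1-q^2}\,\mathbf t$. With $\Lambda=1-\xi^2-\zeta_+^2\in[0,1]$, we have
$$\mathcal H(\bar e)-\mathcal H(e)=\mu\rho^2\rho_0^{-2}\big(\Lambda+(\xi-q)^2\big).$$
Moreover,
$$\zeta_-^2+|e^\perp|^2\le\Lambda,\qquad\sqrt{1-q^2}\,\Big|\zeta_+-\sqrt{1-q^2}\Big|\le\Lambda+2|\xi-q| .$$
Hence $|e-\bar e|^2\le C\big(\Lambda+(\xi-q)^2\big)$, which proves (3). ∎

**Proof of Proposition 4.** The track may pass through the same place in different directions, so we let $F$ depend on iterated integrals as well as on position. Formula (21) below is the classical variation formula for a holonomy. It also underlies the invariance of holonomies under homotopies of zero area; see [12].

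The *signature* $X(t)$ of $y|_{[0,t]}$ is its series of iterated integrals. It solves
$$\dot X=X\otimes\dot y,\qquad X(0)=1$$
in the algebra of formal tensor series over $\mathbb R^n$. The signature of $y|_{[t,t']}$ is $X(t)^{-1}\otimes X(t')$. We use the theorem of Hambly and Lyons [8]: *a continuous path of finite length in $\mathbb R^n$ has signature $1$ if and only if it is tree-like.* By H3, the coordinates of $X$ therefore separate the points of $[0,T]$.

Choose a continuous map $f$ from $[0,T]$ into the open unit ball such that
$$\int_0^T\big(s_0-\langle f,\dot y\rangle\big)<\eta .$$
By the Stone–Weierstrass theorem, we may take $f=\Phi(X)$, where $\Phi$ is a polynomial map in the coordinates of order at most some $d$. From now on, we work in the finite-dimensional algebra truncated at order $d$. Multiplying $\Phi$ by a cutoff equal to one on $X([0,T])$, we may assume that $\Phi$ is smooth, compactly supported and $B$-valued. These choices depend only on $y$ and $\eta$.

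Define $W$ and $F$ on $\Omega$ by
$$W(t,0)=X(t),\qquad\partial_\sigma W=-W\otimes e,\qquad F=\Phi(W).$$
Property (i) holds by construction. The element $W(t,\sigma)$ is the truncated signature of a path of length at most $L(T)+r$, so it is bounded independently of $N$. On the $k$-th strip,
$$W=X\otimes\exp(-\varepsilon e_1)\otimes\cdots\otimes\exp(-\varepsilon e_{k-1})\otimes\exp\big(-(\sigma-(k-1)\varepsilon)e_k\big).$$
This gives the regularity asserted in (ii).

Fix a time at which $X$ and all the $y_k$ are differentiable and $\dot X=X\otimes\dot y$. Put
$$E=\partial_tW-W\otimes v,\qquad A(t)=\int_0^r|v\wedge e|\,d\sigma .$$
The function $E$ is continuous in $\sigma$ and vanishes at $\sigma=0$. Using $\partial_te=-\partial_\sigma v$, we find
$$\partial_\sigma E=-E\otimes e+W\otimes(e\otimes v-v\otimes e). \tag{21}$$
Since $|e|\le1$, Gronwall's lemma gives $|E|\le C_\eta A(t)$.

Differentiating $S$ in $t$ and integrating by parts in $\sigma$, we obtain
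$$\partial_tS=\langle F,v\rangle-\langle F(t,0),\dot y\rangle-\int_0^\sigma\big(\langle\partial_tF,e\rangle+\langle\partial_\sigma F,v\rangle\big)\,d\sigma' .$$
Consider the bilinear form $b(\xi,\zeta)=\langle D\Phi(W)[W\otimes\xi],\zeta\rangle$, whose norm is at most $C_\eta$. The integrand above equals
$$b(v,e)-b(e,v)+\langle D\Phi(W)[E],e\rangle .$$
Its absolute value is at most $C_\eta\big(|v\wedge e|+A(t)\big)$. Integrating in $\sigma'$ proves (ii). ∎
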